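# Penalty Terms of Support Vector Machines: the Exact Worst-Case Distance to the Hard-Margin Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a support vector machine (SVM) with a penalty term approximates the hard-margin SVM on separable data. Lin (2001) showed that the linear penalty is exact for large penalty parameters $C$, while the quadratic penalty only converges as $C\to\infty$. First, we determine the worst-case distance from a local minimizer to the hard-margin solution for an arbitrary nondecreasing, lower semicontinuous penalty, convex or not. The formula gives a necessary and sufficient condition, with a sharp threshold on $C$, for all local minimizers to be exact. Second, for the quadratic penalty we find the worst-case distance in closed form for every $C$ and all class sizes. We also characterize the decreasing rates that can persist on one training set over arbitrarily long ranges of $C$: they are exactly the square integrable ones.

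## 1 Introduction

Let $z_i=\phi(x_i)$, $i=1,\dots,l$, be training vectors in a real Hilbert space, with labels $y_i\in\{1,-1\}$. Both labels occur, and vectors may be repeated. The hard-margin SVM (Boser et al. 1992) is

$$(P_0)\qquad \min\ \tfrac12\|w\|^2\quad\text{subject to}\quad y_i(\langle w,z_i\rangle+b)\ge1,\ i=1,\dots,l.$$

We assume throughout that $(P_0)$ is feasible and denote its solution by $(w_0,b_0)$. Soft-margin formulations (Cortes and Vapnik 1995) replace the constraints by a penalty term:

$$(P_C)\qquad \min\ F(w,b)\equiv\tfrac12\|w\|^2+C\sum_{i=1}^l g\bigl(1-y_i(\langle w,z_i\rangle+b)\bigr).$$

Here a *penalty* is any nondecreasing, lower semicontinuous $g:R\to[0,\infty)$ which is zero on $(-\infty,0]$ and positive on $(0,\infty)$. We specify $g(\xi)$ only for $\xi>0$. Examples are $\xi$, $\xi^2/2$, $\sqrt\xi$, $\log(1+\xi)$, the ramp $\min(\xi,1)$, and the 0/1 loss.

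Lin (2001, Theorems 3.3 and 3.6) proved two results about $(P_C)$. If $g(\xi)=\xi$, its solutions solve $(P_0)$ once $C$ is large. If $g(\xi)=\xi^2/2$, this may fail for every $C$, but the solution $w_C$ tends to $w_0$.

Later work extended the convergence statement. Rosset et al. (2004) gave a sufficient condition on the loss for convergence to the maximum-margin direction. Further results on limits of such paths are in Chu et al. (2015), Ji et al. (2020), and Apidopoulos et al. (2022). In optimization, conditions for exactness are given by, for example, Bertsekas (1975) and Dolgopolik (2016). Error estimates are available with problem-dependent constants, such as the Hoffman constant in Nedić and Tatarenko (2023). For quadratic penalties, an upper bound of order $C^{-1/2}$ follows from the usual source-condition argument for Tikhonov regularization (Engl et al. 1996). For the 0/1 loss, Zhang et al. (2026) identify the local minimizers with hard-margin solutions on subsets of the data. To our knowledge, the largest possible error of a general formulation has not been determined, and its exact value was unknown even for $\xi^2/2$.

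Our first topic is this largest error. In Section 2, we show that it is the value of an explicit problem in two variables. The formula holds at every $C$ for convex penalties, and at all but countably many $C$ for every penalty. Both theorems of Lin follow from it. For the quadratic penalty it gives

$$\|w_C-w_0\|\le \frac{\|w_0\|^2}{\sqrt{8C}},$$

and the constant 8 is the best possible.

In Section 3, we ask when *every local minimizer* of $(P_C)$ solves $(P_0)$, a strong form of exactness in the spirit of Di Pillo and Grippo (1989). For penalties differentiable on $(0,\infty)$, a threshold on $C$ depending only on the margin exists if and only if $\inf_{\xi>0}\max(1,\xi)g'(\xi)>0$, and we compute that threshold. Logarithmic growth is therefore the borderline. For $\log(1+\xi)$ the threshold is $\frac9{16}\|w_0\|^2$.

Our second topic is the quadratic penalty. In Section 4, we give its worst-case error for prescribed class sizes. We then show that $\int_0^\infty\|w_C-w_0\|^2dC\le\|w_0\|^4/2$. Conversely, up to an absolute constant, this is the only restriction on a decreasing lower bound for the error over an arbitrarily long range of large $C$. Section 5 contains conclusions.

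## 2 Distance to the Hard-Margin Solution

We call a training set *normalized* if $\|w_0\|=1$. This loses no generality. If $\|w_0\|=\rho$, we may replace $z_i$, $w$, and $C$ by $\rho z_i$, $w/\rho$, and $C/\rho^2$. All results below are stated for normalized sets. For general sets, read $C/\rho^2$ for $C$ and $\|w-w_0\|/\rho$ for $\|w-w_0\|$.

Problem $(P_C)$ has a global minimizer. Indeed, $F(w_0,b_0)=1/2$, so we may restrict $w$ to the unit ball of the span of the data. Then moving $b$ to the nearest point with $|b|\le1+\max_i\|z_i\|$ does not increase $F$. On the resulting compact set, $F$ is lower semicontinuous. The quantity we study is

$$E(C)\equiv\sup\{\|w-w_0\| : (w,b)\text{ is a local minimizer of }(P_C)\text{ for a normalized training set}\}.$$

Write $f_0(z)=\langle w_0,z\rangle+b_0$. By the KKT condition (Lin 2001, Theorem 2.1), there is $a\in R^l$ with

$$a\ge0,\quad y^Ta=0,\quad w_0=\sum_i a_iy_iz_i,\quad a_i(y_if_0(z_i)-1)=0. \tag{2.1}$$

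Thus $\sum_i a_i=\|w_0\|^2=1$, and the $a_i$ sum to $1/2$ in each class. Each class has an active constraint, so $(w_0,b)$ is feasible for $(P_0)$ only if $b=b_0$.

For any $(w,b)$, let $\xi_i=\max(0,1-y_i(\langle w,z_i\rangle+b))$ be the slacks. Let $s$ and $t$ be the largest slacks in the positive and negative classes, respectively, and put

$$\delta=1-\langle w,w_0\rangle,\qquad \Delta=\|w-w_0\|^2.$$

From (2.1), $\langle w,w_0\rangle=\sum_ia_iy_i(\langle w,z_i\rangle+b)\ge1-a^T\xi$. Together with the Cauchy–Schwarz inequality, this gives

$$\delta\le a^T\xi\le\frac{s+t}2,\qquad \delta^2\le\Delta. \tag{2.2}$$

Next we define the two-variable problem. For $u,\sigma>0$, let

$$d(u)=\liminf_{\epsilon\downarrow0}\frac{g(u)-g(u-\epsilon)}{\epsilon},\qquad \psi(\sigma)=\inf_{u\ge\sigma}u\,d(u),$$

and let $d(0)=\psi(0)=0$. The function $\psi$ is nondecreasing. It is finite because $g$ is differentiable almost everywhere. A pair $(\sigma,\tau)$ is *admissible for $C$* if

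$$\sigma,\tau\ge0,\qquad K\equiv\frac{2-\sigma-\tau}{4}\ge0,\qquad C\psi(\sigma)\le K\sigma,\qquad C\psi(\tau)\le K\tau. \tag{2.3}$$

Define

$$M(C)\equiv\sup\Bigl\{\frac{\sigma+\tau}2-C\psi(\sigma)-C\psi(\tau) : (\sigma,\tau)\text{ is admissible for }C\Bigr\}. \tag{2.4}$$

To compare $E$ with $M$ we need two lemmas. The first gives conditions which every local minimizer satisfies.

**Lemma 2.1** *If $(w,b)$ is a local minimizer of $(P_C)$, then $0\le\delta\le1$ and*

$$C\bigl(s\,d(s)+t\,d(t)\bigr)\le\delta-\Delta, \tag{2.5}$$

$$C\max\bigl(d(s),d(t)\bigr)\le\frac{1-\delta}2. \tag{2.6}$$

**Proof.** Move to $(1-\epsilon)(w,b)+\epsilon(w_0,b_0)$. The $i$th slack becomes at most $(1-\epsilon)\xi_i$, so no penalty term increases. Keeping only a largest slack of each class, we have for small $\epsilon>0$

$$0\le\epsilon\langle w,w_0-w\rangle+\tfrac12\epsilon^2\Delta-C[g(s)-g(s-\epsilon s)]-C[g(t)-g(t-\epsilon t)].$$

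Since $\langle w,w_0-w\rangle=\delta-\Delta$, dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives (2.5). By (2.2), $\delta-\delta^2\ge0$, so $0\le\delta\le1$.

Now move instead to $(w,b)+\frac\epsilon2(w_0,b_0+1)$. This adds $\epsilon(f_0+1)/2$ to the decision function. The added term is at least $\epsilon$ on the positive class and at most $0$ on the negative class. Again no slack increases, and if $s>0$,

$$0\le\tfrac12\epsilon(1-\delta)+\tfrac18\epsilon^2-C[g(s)-g(s-\epsilon)].$$

Hence $Cd(s)\le(1-\delta)/2$, which also holds if $s=0$. The direction $(w_0,b_0-1)$ gives the same bound for $t$. $\square$

The second lemma shows that strict versions of these conditions can be realized in the plane.

**Lemma 2.2** *Let $0<\delta<1$ and $s,t\ge0$ with $s+t\ge2\delta$. Assume that $g$ is differentiable at each of $s,t$ which is positive. Put $\beta=Cd(s)$ and $\gamma=Cd(t)$. If*

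$$\max(\beta,\gamma)<\frac{1-\delta}2\quad\text{and}\quad \beta s+\gamma t<\delta(1-\delta),$$

*then $E(C)^2\ge\delta-\beta s-\gamma t$.*

**Proof.** Take $\mu>0$ so small that the numbers

$$h^2\equiv\delta(1-\delta)-\beta s-\gamma t-\mu,\qquad \mu_1\equiv\frac{1-\delta-\mu}2-\beta-\mu,\qquad \mu_3\equiv\frac{1-\delta-\mu}2-\gamma$$

are positive, and let $\mu_2=\mu$. In $R^2$, put $w_0=(1,0)$ and $w^*=(1-\delta,h)$. These vectors are linearly independent. Let $[u,v]$ denote the point $z$ with $\langle w_0,z\rangle=u$ and $\langle w^*,z\rangle=v$. Consider the following training set.

| point | label | copies | weight |
|---|---|---|---|
| $[1,1]$ | $+1$ | $N$ | $\mu_1$ |
| $[2,1]$ | $+1$ | $N$ | $\mu_2$ |
| $-[1,1]$ | $-1$ | $N$ | $\mu_3$ |
| $[1,1-s]$ | $+1$ | one if $s>0$, otherwise none | $\beta$ |
| $-[1,1-t]$ | $-1$ | one if $t>0$, otherwise none | $\gamma$ |

The weights are used only in the proof.

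First we check that $(w_0,0)$ solves $(P_0)$. It is feasible. Choose $\sigma\in[0,s]$ and $\tau\in[0,t]$ with $\sigma+\tau=2\delta$. The convex hulls of the two classes contain $[1,1-\sigma]$ and $-[1,1-\tau]$, whose difference is $2[1,1-\delta]=2w_0$. Hence every feasible $(w,b)$ has $\langle w,w_0\rangle\ge1$, so $\|w\|\ge1$.

Next, summing over the five rows of the table, we claim

$$\sum \text{weight}\cdot\text{label}\cdot(\text{point},1)=(w^*,0). \tag{2.7}$$

Each class has total weight $(1-\delta-\mu)/2$, so the last coordinate is zero. The vector part has inner product $1-\delta$ with $w_0$. Its inner product with $w^*$ is

$$1-\delta-\mu-\beta s-\gamma t=(1-\delta)^2+h^2=\|w^*\|^2.$$

These two inner products identify it as $w^*$.

Write $X=(w,b)$ and $X^*=(w^*,0)$. For rows $j=1,2,3$, let $r_j(X)=y(\langle w,z\rangle+b)-1$, where $z$ and $y$ are the point and label of that row. These three points are not collinear. Hence $r=(r_1,r_2,r_3)$ is an invertible affine map of $R^3$, and $r(X^*)=0$. The objective function is

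$$F_N(X)=G(X)+CN\sum_{j=1}^3g(-r_j(X)),$$

where $G\ge0$ consists of $\frac12\|w\|^2$ and the penalty terms of the last two rows. The function $G$ is differentiable at $X^*$, and (2.7) gives

$$G(X)-G(X^*)=\sum_{j=1}^3\mu_jr_j(X)+o(\|r(X)\|).$$

All $\mu_j$ are positive. Therefore there is a closed ball $B$ centered at $X^*$ such that $X^*$ is the unique minimizer of $G$ on $B\cap\{r\ge0\}$.

Let $X_N$ minimize $F_N$ on $B$. Then $F_N(X_N)\le G(X^*)$, so $g(-r_j(X_N))\le G(X^*)/(CN)\to0$. As $g$ is nondecreasing and positive on $(0,\infty)$, every limit point $\bar X$ of $\{X_N\}$ has $r(\bar X)\ge0$. By lower semicontinuity, $G(\bar X)\le G(X^*)$. Hence $X_N\to X^*$.

For large $N$, the point $X_N$ is interior to $B$ and is thus a local minimizer of $(P_C)$. It follows that

$$E(C)^2\ge\delta^2+h^2=\delta-\beta s-\gamma t-\mu.$$

Letting $\mu\downarrow0$ completes the proof. $\square$

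We can now prove the main result.

**Theorem 2.3** *For every penalty $g$ and all $0<C'<C$,*

$$E(C)^2\le M(C)\le E(C')^2. \tag{2.8}$$

*Consequently, $E(C)^2=M(C)$ for all but countably many $C$. If $g$ is convex, then $E(C)^2=M(C)$ for every $C>0$.*

**Proof.** Let $(w,b)$ be a local minimizer of $(P_C)$, and put $K=(1-\delta)/2$. By Lemma 2.1 and (2.2),

$$Cd(s)\le K,\qquad Cd(t)\le K,\qquad Cs\,d(s)+Ct\,d(t)\le\delta-\delta^2=2K\delta.$$

If $K>0$, the intervals $[Cs\,d(s)/K,\,s]$ and $[Ct\,d(t)/K,\,t]$ are nonempty. Their left endpoints sum to at most $2\delta$, and their right endpoints sum to at least $2\delta$. Choose $\sigma$ in the first and $\tau$ in the second with $\sigma+\tau=2\delta$. If $K=0$, then $d(s)=d(t)=0$, and we choose any $\sigma\in[0,s]$ and $\tau\in[0,t]$ with $\sigma+\tau=2\delta$.

In both cases $C\psi(\sigma)\le Cs\,d(s)\le K\sigma$, and similarly for $\tau$. Hence $(\sigma,\tau)$ is admissible. By (2.5),

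$$\Delta\le\delta-C\psi(\sigma)-C\psi(\tau)\le M(C).$$

This proves the first inequality.

For the second, let $(\sigma,\tau)\ne(0,0)$ be admissible for $C$, with $K$ as in (2.3). Fix $\kappa\in(C'/C,1)$ and put

$$\delta=\kappa\frac{\sigma+\tau}2\in(0,1),\qquad K'=\frac{1-\delta}2>K.$$

Suppose $\sigma>0$. Then $C'\psi(\sigma)\le\kappa K\sigma<\kappa K'\sigma$. Take $\eta>0$ so small that $C'(\psi(\sigma)+\eta)<\kappa K'\sigma$. By the definitions of $\psi$ and $d$, there are $u\ge\sigma$ and $0<\epsilon<u-\kappa\sigma$ with

$$\int_{u-\epsilon}^u g'(v)\,dv\le g(u)-g(u-\epsilon)<\epsilon\,\frac{\psi(\sigma)+\eta}{u}.$$

The first inequality here holds for every nondecreasing function. Thus $g$ is differentiable at some $s\in(u-\epsilon,u)$ with $s\,d(s)<\psi(\sigma)+\eta$. We have $s>\kappa\sigma$, and $\beta=C'd(s)$ satisfies $\beta s<\kappa K'\sigma$. In particular, $\beta<K'$.

If $\sigma=0$, take $s=\beta=0$. Choose $t$ and $\gamma$ from $\tau$ in the same way, using one $\eta$ small enough for both. Then

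$$s+t\ge2\delta,\qquad \max(\beta,\gamma)<K',\qquad \beta s+\gamma t<2K'\delta=\delta(1-\delta).$$

Lemma 2.2, applied at $C'$, gives

$$E(C')^2\ge\kappa\frac{\sigma+\tau}2-C\bigl(\psi(\sigma)+\psi(\tau)+2\eta\bigr).$$

Let $\eta\downarrow0$ and then $\kappa\uparrow1$. The pair $(0,0)$ has value zero, so (2.8) follows.

By (2.8), $M$ is nonincreasing and $M(C+)\le E(C)^2\le M(C)$. Equality therefore holds wherever $M$ is continuous.

Finally, let $g$ be convex, so that local minimizers are global. We use a comparison familiar from safe screening (Wang et al. 2014). Write $F=\frac12\|w\|^2+CL(w,b)$. Let $(w,b)$ and $(w',b')$ solve $(P_C)$ and $(P_{C'})$ on the same normalized set. Then $(-w/C,0)$ and $(-w'/C',0)$ are subgradients of $L$ at these points. Monotonicity of subgradients gives $\langle w/C-w'/C',w-w'\rangle\le0$, so

$$\|w-w'\|\le(C/C'-1)\|w'\|\le C/C'-1.$$

Hence $\sqrt{M(C)}\le E(C')\le E(C)+C/C'-1$. Letting $C'\uparrow C$ gives $M(C)\le E(C)^2$. $\square$

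The theorem tells us which formulations converge uniformly, and how fast.

**Corollary 2.4**

(a) *$E(C)\to0$ as $C\to\infty$ if and only if $\psi(\sigma)>0$ for all $\sigma>0$.*

(b) *If $g(\xi)=\xi$, then $E(C)=\max(0,1-2C)$.*

(c) *If $g(\xi)=\xi^p/p$ with $p>1$, and $2pC\ge(p/(p-1))^{p-1}$, then*

$$E(C)^2=\Bigl(1-\frac1p\Bigr)(2pC)^{-1/(p-1)}.$$

(d) *If $g(\xi)=\xi^2/2$, then $E(C)=1/(1+2C)$ for $C\le1/2$, and $E(C)=1/\sqrt{8C}$ for $C\ge1/2$.*

**Proof.** If $\psi$ vanishes at a positive point, it vanishes at some $\sigma\in(0,2]$. Then $(\sigma,0)$ is admissible for every $C$, and (2.8) gives $E(C)^2\ge\sigma/2$ for every $C$. Suppose instead that $\psi$ is positive on $(0,\infty)$. Admissible pairs satisfy $\psi(\sigma),\psi(\tau)\le1/(4C)$, so they tend uniformly to $(0,0)$. Thus $M(C)\to0$, which proves (a).

For $g(\xi)=\xi^p/p$ with $p\ge1$, the function $\psi(\sigma)=\sigma^p$ is convex. Replacing both $\sigma$ and $\tau$ by their mean $\delta$ preserves admissibility and does not decrease the value in (2.4). Hence

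$$M(C)=\max\{\delta-2C\delta^p : 0\le\delta\le1,\ 2C\delta^p\le\delta(1-\delta)\}.$$

For $p=1$, the maximum is at $\delta=\max(0,1-2C)$. For $p>1$, the unconstrained maximizer is $\delta=(2pC)^{-1/(p-1)}$. It is feasible exactly when $\delta\le1-1/p$, which is the condition in (c). For $p=2$ and $C\le1/2$, the maximum is at the endpoint $\delta=1/(1+2C)$. $\square$

## 3 Exact Penalty Parameters

We now determine when all local minimizers are exact. Interpreting division of a positive number by zero as $\infty$, define

$$C_{\rm loc}\equiv\sup_{0<\sigma<2}\frac{\sigma(2-\sigma)}{4\psi(\sigma)}.$$

**Theorem 3.1** *Let $g$ be any penalty.*

(a) *If $C>C_{\rm loc}$, then on every normalized training set, $(w_0,b_0)$ is the only local minimizer of $(P_C)$.*

(b) *If $0<C<C_{\rm loc}$, then some normalized training set in $R^2$ has a local minimizer with $w\ne w_0$.*

(c) *$C_{\rm loc}<\infty$ if and only if $\inf_{u>0}\max(1,u)\,d(u)>0$.*

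**Proof.** Let $C>C_{\rm loc}$. Then $C\psi(\sigma)>\sigma(2-\sigma)/4$ on $(0,2)$. By monotonicity, $\psi$ is positive on $(0,\infty)$, so the inequality also holds at $\sigma=2$. Thus only $(0,0)$ is admissible, and $M(C)=0$. By Theorem 2.3, any local minimizer has $w=w_0$. Now (2.5) gives $s\,d(s)=t\,d(t)=0$, so $s=t=0$. Therefore $(w_0,b)$ is feasible for $(P_0)$, and $b=b_0$. Since a minimizer exists, (a) follows.

If $C<C_{\rm loc}$, choose $C''\in(C,C_{\rm loc})$. Some $(\sigma,0)$ with $\sigma\in(0,2)$ is admissible for $C''$. Hence

$$E(C)^2\ge M(C'')\ge\frac\sigma2-\frac{\sigma(2-\sigma)}4=\frac{\sigma^2}4>0.$$

The training sets giving this bound are those of Lemma 2.2, which lie in $R^2$.

For (c), suppose $\max(1,u)d(u)\ge k>0$ for all $u>0$. Then $\psi(\sigma)\ge k\min(\sigma,1)$, so $C_{\rm loc}\le1/(2k)$. Conversely, suppose $C_{\rm loc}<\infty$. With $\sigma=\min(u,1)$, we have $u\,d(u)\ge\psi(\sigma)\ge\sigma/(4C_{\rm loc})$. This says that $\max(1,u)d(u)\ge1/(4C_{\rm loc})$. $\square$

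For comparison, we give the threshold for global minimizers. It is finite exactly when $\liminf_{\xi\downarrow0}g(\xi)/\xi>0$. Conditions of this kind are classical (Bertsekas 1975), so the point here is the sharp constant. Define

$$C_{\rm glob}\equiv\sup_{0<\sigma\le2}\frac{\sigma(4-\sigma)}{8g(\sigma)}.$$

**Theorem 3.2** *If $C>C_{\rm glob}$, then on every normalized training set, $(w_0,b_0)$ is the only global minimizer of $(P_C)$. If $0<C<C_{\rm glob}$, there is a normalized two-point set on which it is not a global minimizer.*

**Proof.** A global minimizer satisfies $F(w,b)\le1/2$. Hence

$$\delta^2\le\Delta=\|w\|^2-1+2\delta\le2\delta-2C(g(s)+g(t)). \tag{3.1}$$

By Lemma 2.1 and (2.2), we can choose $\sigma\in[0,s]$ and $\tau\in[0,t]$ with $\sigma+\tau=2\delta\le2$. Since $\delta^2\ge(\sigma^2+\tau^2)/4$,

$$0\le\Bigl[\frac{\sigma(4-\sigma)}4-2Cg(\sigma)\Bigr]+\Bigl[\frac{\tau(4-\tau)}4-2Cg(\tau)\Bigr].$$

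If $C>C_{\rm glob}$, this forces $\sigma=\tau=0$. Then (3.1) gives $\Delta=s=t=0$, so $(w,b)=(w_0,b_0)$.

For the converse, take the points $1,-1\in R$ with labels $1,-1$. At $(w,b)=(1-\sigma/2,-\sigma/2)$, the objective value is $\frac12(1-\sigma/2)^2+Cg(\sigma)$. If $C<C_{\rm glob}$, this is less than $1/2$ for some $\sigma\in(0,2]$. $\square$

For $g(\xi)=\xi$, both thresholds are $1/2$. This case also follows from Corollary 3.4 of Lin (2001), because $a_i\le1/2$. For concave penalties, evaluating $C_{\rm loc}$ gives

$$g(\xi)=\xi^p,\ 0<p<1:\quad C_{\rm loc}=\frac{(1-p)^{1-p}}{2^p\,p\,(2-p)^{2-p}};\qquad\quad g(\xi)=\log(1+\xi):\quad C_{\rm loc}=\frac9{16}.$$

The maxima occur at $\sigma=2(1-p)/(2-p)$ and $\sigma=1/2$, respectively. Above these thresholds the nonconvex problem has just one local minimizer, whatever the dimension, the number of vectors, or their norms.

In contrast, the ramp and the 0/1 loss have $C_{\rm glob}=1/2$ and $C_{\rm loc}=\infty$. Making the penalty unbounded is not enough: $\log(1+\log(1+\xi))$ also has $C_{\rm glob}<\infty=C_{\rm loc}$.

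## 4 The Quadratic Penalty

In this section $g(\xi)=\xi^2/2$. By strict convexity in $w$, all solutions of $(P_C)$ have the same vector $w_C$. A pair $(w,b)$ with slacks $\xi$ is a solution if and only if

$$w=C\sum_i\xi_iy_iz_i,\qquad y^T\xi=0. \tag{4.1}$$

Let $e$ be the vector of all ones. Taking inner products of (4.1) with $w$ and $w_0$ gives

$$\|w\|^2=Ce^T\xi-C\xi^T\xi,\qquad \langle w,w_0\rangle\ge Ce^T\xi. \tag{4.2}$$

Lemma 2.2 uses many copies of a few points. The next theorem gives the exact answer when the number of points is prescribed.

**Theorem 4.1** *Let $m,n\ge1$ and $H=1/m+1/n$. Over all normalized training sets with $m$ positive and $n$ negative vectors,*

$$\max\|w_C-w_0\|^2=\begin{cases}\dfrac1{(1+2C)^2},&0<C\le1/2,\\[3mm] \dfrac{(2-H)C+2H}{2(8C^2+4CH+H)},&C\ge1/2.\end{cases}$$

**Proof.** For the points $\pm1\in R$ with labels $\pm1$, the solution is $w_C=2C/(1+2C)$, $b=0$. Adding points at $\pm(1+2C)/(2C)$ with labels $\pm1$ changes neither $w_C$ nor $w_0$. Thus $(1+2C)^{-2}$ is attained for all $m,n$. With Corollary 2.4(d), this settles $C\le1/2$. Both formulas equal $1/4$ at $C=1/2$.

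Now let $C>1/2$, and put

$$D=8C^2+4CH+H,\qquad \nu=\frac{H(2C-1)}D\in(0,1).$$

Let $v_i=1/m$ on the positive class and $v_i=1/n$ on the negative class. Since $y^T\xi=0$, we have $e^T\xi=(2/H)v^T\xi$. By (2.2) and (4.2),

$$2\langle w_C,w_0\rangle\ge(1+\nu)(1-a^T\xi)+(1-\nu)Ce^T\xi.$$

With $q=(1+\nu)a+(2C\nu/H)v$, it follows that

$$\Delta=1-2\langle w_C,w_0\rangle+\|w_C\|^2\le-\nu+q^T\xi-C\xi^T\xi\le-\nu+\frac{q^Tq}{4C}.$$

We have $a^Ta\le1/2$, $a^Tv=H/2$, and $v^Tv=H$. Hence

$$\Delta\le\frac1{8C}-\frac{2C-1}{4C}\,\nu+\frac{D}{8CH}\,\nu^2=\frac{(2-H)C+2H}{2D}.$$

If $m=n=1$, this is $(1+2C)^{-2}$, which is attained. Otherwise $H<2$, and we put

$$k=\frac{1+\nu}{4C},\qquad h=\sqrt{\frac{kC\nu(2-H)}H},\qquad u=\frac kh.$$

Let the positive class consist of $(1,0)$ and $m-1$ copies of $(1,u)$. Let the negative class consist of $(-1,0)$ and $n-1$ copies of $(-1,-u)$. Then $w_0=(1,0)$ and $b_0=0$, with $a_i=1/2$ at $(\pm1,0)$ and $a_i=0$ elsewhere. Consider

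$$w=\Bigl(1-k-\frac\nu2,\ h\Bigr),\qquad b=\frac\nu2-\frac{\nu}{Hm}.$$

The slacks are $\xi_i=2ka_i+\nu v_i/H>0$, that is, $\xi=q/(2C)$. They sum to $k+\nu/H$ in each class. Moreover,

$$C\sum_i\xi_iy_iz_i=\Bigl(2C\Bigl(k+\frac\nu H\Bigr),\ \frac{Cu\nu(2-H)}H\Bigr)=w,$$

by the definitions of $\nu$ and $h$. Thus (4.1) holds. All slacks are positive, all constraints of $(P_0)$ are active, $a^Ta=1/2$, and $\xi=q/(2C)$. Therefore every inequality in the upper bound is an equality. $\square$

Already three points allow an error of order $C^{-1/2}$. However, the extremal set changes with $C$. The following theorem shows that one training set cannot stay near this order on too many scales.

**Theorem 4.2** *For every normalized training set and every $a$ satisfying (2.1),*

$$\int_0^\infty\|w_C-w_0\|^2\,dC\le a^Ta\le\frac12.$$

*Both inequalities are equalities for a two-point set.*

**Proof.** Let $V(C)\in[0,1/2]$ be the optimal value of $(P_C)$. It is an infimum of affine functions of $C$. Hence it is concave and locally Lipschitz on $(0,\infty)$, and $V'(C)=\xi^T\xi/2$ almost everywhere, where $\xi$ is an optimal slack vector. By (4.2),

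$$2V(C)=\|w_C\|^2+C\xi^T\xi=Ce^T\xi\le\langle w_C,w_0\rangle.$$

Therefore, for almost every $C$,

$$\|w_C-w_0\|^2\le1-2V(C)-2CV'(C)=\frac{d}{dC}\bigl[C(1-2V(C))\bigr].$$

On the other hand, (2.2) gives $\frac12\|w_C\|^2\ge\langle w_C,w_0\rangle-\frac12\ge\frac12-a^T\xi$. Thus

$$V(C)\ge\frac12-a^T\xi+\frac C2\xi^T\xi\ge\frac12-\frac{a^Ta}{2C}.$$

So $0\le C(1-2V(C))\le a^Ta$, and integration proves the bound. For two points, the integral is $\int_0^\infty(1+2C)^{-2}dC=1/2$. $\square$

For equality constraints, the analogous integral identity is a direct spectral calculation, and the spectrum can be chosen freely. For an SVM, the multipliers must be nonnegative and, after normalization, sum to at most one. One might expect this to impose further restrictions on the error. We show that, up to a constant, it does not.

The construction uses the primitives of the Haar functions, known from the Lévy–Ciesielski construction of Brownian motion (Ciesielski 1961). They provide a curve with orthogonal increments whose coordinates are nonnegative and have a bounded sum.

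**Theorem 4.3** *Let $R:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^\infty R(C)^2dC\le1$. For every $T\ge1$, there is a normalized training set, with all vectors of norm at most 2, such that*

$$\|w_C-w_0\|\ge\frac{R(C)}{20}\qquad\text{for all }1\le C\le T.$$

**Proof.** *Choice of scales.* Take $J\ge1$ with $2^J\ge T$, and put $\lambda_j=2^{j+1}$, $j=1,\dots,J$. By monotonicity,

$$\sum_j\lambda_jR(2^{j-1})^2\le8\sum_j\int_{2^{j-2}}^{2^{j-1}}R(C)^2dC\le8.$$

Since $8/100<1/10$, we can choose $\omega_j>R(2^{j-1})/10$ and an integer $k$ so that all the numbers

$$t_0=0,\qquad t_j=\lambda_1\omega_1^2+\dots+\lambda_j\omega_j^2$$

are integer multiples of $2^{-k}/10$, with $t_J\le1/10$. Then $\sum_{j=1}^J\omega_j^2\le1/40$. Define $\omega_0>0$ by $\sum_{j=0}^J\omega_j^2=1$.

Let $\chi_1,\dots,\chi_{2^k}$ be the orthonormal Haar basis of the functions on $[0,1/10]$ which are constant on its $2^k$ equal subintervals. Choose the signs so that $S_i(t)\equiv\int_0^t\chi_i\ge0$. The primitive of the constant function is at most $10^{-1/2}$. At level $p\ge0$, the primitives are tents with nonoverlapping supports and height $10^{-1/2}2^{-p/2-1}$. Hence, for all $t$,

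$$\sum_iS_i(t)\le10^{-1/2}\Bigl(1+\sum_{p\ge0}2^{-p/2-1}\Bigr)<\frac3{\sqrt{10}}<\omega_0^2. \tag{4.3}$$

Define

$$U_{ij}=\frac{S_i(t_j)-S_i(t_{j-1})}{\sqrt{\lambda_j}\,\omega_j}.$$

Column $j$ of $U$ consists of the Haar coefficients of the normalized indicator of $(t_{j-1},t_j]$. Thus $U^TU=I$, and each row of $U$ has norm at most one.

*The training set.* We work with vectors having coordinates $0,1,\dots,J$. Let $w_0=(\omega_0,\dots,\omega_J)$ and $z_*=(1/\omega_0,0,\dots,0)$. For $i=1,\dots,2^k$, define $z_i$ by

$$z_{ij}=\frac{U_{ij}}{\sqrt{\lambda_j}}\quad(1\le j\le J),\qquad z_{i0}=\frac{1-\sum_{j=1}^J\omega_jz_{ij}}{\omega_0}.$$

All these points have inner product one with $w_0$. Their norms are at most 2, because $\sum_{j\ge1}z_{ij}^2\le1/4$ and $\sum_{j\ge1}\omega_j^2\le1/40$. The positive class consists of the $z_i$ and $N$ copies of $z_*$. The negative class consists of their negatives.

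Given $1\ge\theta_1\ge\dots\ge\theta_J\ge\theta_{J+1}=0$, put

$$\alpha_i=\sum_{j=1}^JU_{ij}\theta_j\sqrt{\lambda_j}\,\omega_j=\sum_{j=1}^J(\theta_j-\theta_{j+1})S_i(t_j),\qquad \alpha_*=\omega_0^2-\sum_i\alpha_i+\sum_{j=1}^J\theta_j\omega_j^2.$$

Then $\alpha_i\ge0$, and (4.3) gives $0\le\alpha_*\le1$. From $U^TU=I$, we have $\sum_i\alpha_iz_{ij}=\theta_j\omega_j$ for $j\ge1$. The definition of $\alpha_*$ then gives

$$\alpha_*z_*+\sum_i\alpha_iz_i=v\equiv(\omega_0,\theta_1\omega_1,\dots,\theta_J\omega_J). \tag{4.4}$$

With $\theta_1=\dots=\theta_J=1$, this expresses $w_0$ as a nonnegative combination of the positive points. Taking the inner product with $w_0$ shows that the coefficients sum to one. Hence $w_0$ and $-w_0$ lie in the convex hulls of the two classes. As in Lemma 2.2, $(w_0,0)$ solves $(P_0)$, so the set is normalized.

*The solution path.* Fix $C\in[1,T]$, and put $\lambda=2C$ and $\theta_j=\lambda/(\lambda+\lambda_j)$ for $1\le j\le J$. Since $\lambda(1-\theta_j)=\lambda_j\theta_j$, the vector $v$ in (4.4) satisfies

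$$\lambda(1-\langle v,z_i\rangle)=\lambda\langle w_0-v,z_i\rangle=\alpha_i\ge0,\qquad\langle v,z_*\rangle=1. \tag{4.5}$$

The objective function is convex and even in $b$, so $(w_C,0)$ is a solution. Write $u_+=\max(u,0)$ and $x=1-\langle w_C,z_*\rangle$. By (4.1),

$$w_C=\lambda Nx_+z_*+\sum_i\beta_iz_i,\qquad \beta_i=\lambda(1-\langle w_C,z_i\rangle)_+.$$

Subtract (4.4) and take the inner product with $w_C-v$. By (4.5) and monotonicity of $u\mapsto u_+$, each term $(\beta_i-\alpha_i)\langle w_C-v,z_i\rangle$ is nonpositive. Hence

$$\|w_C-v\|^2\le\alpha_*x-\lambda Nx_+^2\le\frac1{4\lambda N}\le\frac1{8N}.$$

Choose $j\in\{1,\dots,J\}$ with $2^{j-1}\le C\le2^j$. Then $\lambda\le\lambda_j$, so $\|v-w_0\|\ge(1-\theta_j)\omega_j\ge\omega_j/2$. We have $\omega_j/2>R(2^{j-1})/20$ for each of the finitely many $j$. Therefore one sufficiently large $N$ gives, for all $C\in[1,T]$,

$$\|w_C-w_0\|\ge\frac{\omega_j}2-\frac1{\sqrt{8N}}\ge\frac{R(2^{j-1})}{20}\ge\frac{R(C)}{20}.\qquad\square$$

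The last two theorems characterize the possible rates.

**Corollary 4.4** *For a nonincreasing function $R:[1,\infty)\to[0,\infty)$, the following are equivalent.*

(a) *There is $\kappa>0$ such that, for every $T\ge1$, some normalized training set satisfies $\|w_C-w_0\|\ge\kappa R(C)$ for all $C\in[1,T]$.*

(b) *$\int_1^\infty R(C)^2dC<\infty$.*

**Proof.** If (a) holds, Theorem 4.2 gives $\kappa^2\int_1^TR(C)^2dC\le1/2$ for every $T$. If (b) holds, extend $R$ by the constant $R(1)$ on $(0,1)$ and apply Theorem 4.3 to a suitable positive multiple of $R$. $\square$

For example, the rate $C^{-1/2}(1+\log C)^{-p}$, $p\ge0$, can persist in this sense if and only if $p>1/2$.

## 5 Conclusions

Exactness of the linear penalty and convergence of the quadratic penalty are two cases of one formula. Apart from at most countably many $C$, the worst-case error of local minimizers depends on the penalty only through $\psi$. The same function decides whether these minimizers converge uniformly, and gives the threshold above which all of them are exact. For the quadratic penalty, we have also determined the effect of the class sizes and the rates that one training set can sustain.

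Two questions about nonconvex penalties are left open. Theorem 2.3 gives only upper and lower bounds at a jump of $M$. For global minimizers alone, we have found the threshold for exactness but not the exact worst-case error below it.
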